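# Optimal Finite-Rank Function-on-Function Regression with Interaction between Predictors That Are Never Observed Together

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a functional response that depends on two functional predictors through main effects and an interaction, when each subject reveals only one predictor and the joint law of the predictors is unknown. For nondegenerate designs, a generic finite-rank regression function is identified among such functions as soon as its response rank $d$ is at least two. This holds whatever the common number $p$ of indices through which each predictor acts, and it can fail when $d=1$. The argument uses saddle points of linear contrasts of the response, and extends to infinite rank when these points exist and span. We then determine the minimax prediction rate over compact sets of generic finite-rank models. We assume that the indices lie in reproducing kernel Hilbert spaces with kernel-covariance eigenvalues of order $i^{-2\omega}$, that the errors are sub-Gaussian, and that the design has a bounded density relative to a Gaussian product law and puts mass near one saddle point. The rate is $n^{-2\omega/(\nu\omega+1)}$, where $\nu=2$ if $d>p$ and $\nu=p-d+5$ if $2\le d\le p$. In the first case, observing both predictors on every subject would not improve it.

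**Key words and phrases:** Data fusion, Functional interaction, Function-on-function regression, Identifiability, Minimax convergence rate, Statistical matching.

## 1. Introduction

Regression of one curve on other curves is a basic task of functional data analysis (Ramsay and Silverman, 2005). This article concerns the second-order model

$$
Y(t)=\alpha(t)+\int X(r)\beta_x(t,r)\,dr+\int Z(s)\beta_z(t,s)\,ds+\iint X(r)Z(s)\beta_{xz}(t,r,s)\,dr\,ds+\epsilon(t). \tag{1.1}
$$

All curves belong to $L_2=L_2[0,1]$, and all coefficients are square integrable. The error $\epsilon$ is independent of $(X,Z)$ and has mean zero, a finite second moment, and an unknown law. We write (1.1) as $Y=g(X,Z)+\epsilon$. The map $g$ is continuous and *biaffine*, that is, affine in each argument.

Jin, Sun and Du (2023) used this model to ask how two histone modifications jointly regulate gene expression. Their predictors are independent and are recorded on the same subjects. We give up both features. The joint law $\mu$ of $(X,Z)$, called the design, is unknown, and the data are two independent samples from the same population,

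$$
(Y_i,X_i),\quad 1\le i\le n,\qquad\text{and}\qquad (Y_i,Z_i),\quad n<i\le 2n. \tag{1.2}
$$

This pattern arises when their question is asked of single cells. The Paired-Tag assay, for example, records the transcriptome together with one histone modification per cell (Zhu et al., 2021).

For jointly observed curves, prediction rates in a reproducing kernel Hilbert space (RKHS) were obtained by Cai and Yuan (2012) for a scalar response and by Sun et al. (2018) for a functional response. Jin, Sun and Du (2023) gave the rate $n^{-2\omega/(2\omega+1)}$ for (1.1), with $\omega$ an eigenvalue decay exponent. Other methods for functional interactions include those of Usset et al. (2016), Luo and Qi (2019), and Yap et al. (2026). All of these interaction methods regress on products of the two predictors, and no such product is available in (1.2).

Combining samples that contain different variables is the subject of statistical matching (D'Orazio et al., 2006). Without further assumptions on the unobserved dependence, the usual conclusion is a set of compatible regressions (Cross and Manski, 2002; D'Haultfœuille et al., 2022). The closest work to ours is that of Kitagawa and Sawada (2023). They combine linear regressions of a common outcome on different regressors, and bound the joint coefficients under a restriction on the unknown correlations. Risebrow and Berrett (2026) obtain rates for linear regression with missing blocks of covariates, aided by an unlabelled sample. The obstacle is already present when $(Y,X,Z)$ is a nonsingular Gaussian vector. The cross-covariance of $X$ and $Z$ can be perturbed without changing either law in (1.2), and the regression coefficients generally move with it, however many coordinates $Y$ has.

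We show that an interaction can remove this obstacle. For a linear contrast of the response, there is typically a value of $X$ at which $Z$ has no effect. At that value the unknown dependence is irrelevant, and the value can be recognized because the conditional variance is smallest there. Our contributions are as follows.

1. For nondegenerate designs, such values identify a generic finite-rank $g$ of response rank $d\ge2$. Response rank one is not enough.
2. We turn the argument into an estimator that does not estimate $\mu$.
3. Under the conditions of Section 4, we prove matching upper and lower bounds. The rate equals the complete-data rate when $d$ exceeds the number $p$ of indices per predictor, and its exponent drops by an explicit amount otherwise.

Two ideas have precedents. Unequal conditional variances have been used to screen for interactions with an unmeasured factor (Paré et al., 2010) and to construct instruments (Lewbel, 2012). Recovering a bilinear map from left and right null vectors resembles the Loewner construction in systems theory (Mayo and Antoulas, 2007).

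Section 2 treats identification, Section 3 defines the estimator, and Section 4 gives the minimax rate. Section 5 discusses limitations. All proofs are in the Supplementary Material, which follows Section 5.

## 2. Function-on-Function Regression with Unpaired Predictors

We call $(x_u,z_u)$ a *saddle point* of the contrast $u\in L_2$ if, for some constant $c_u$,

$$
\langle u,g(x_u,z)\rangle=\langle u,g(x,z_u)\rangle=c_u\qquad\text{for all }x,z. \tag{2.3}
$$

We call $\mu$ *nondegenerate* if the following holds, and also holds with $X$ and $Z$ exchanged. For every $x$ and $h>0$, the event $\{\|X-x\|<h\}$ has positive probability. The conditional expectation $E_{x,h}$ given this event satisfies

$$
\limsup_{h\to0}E_{x,h}\|Z\|^2<\infty,\qquad \liminf_{h\to0}E_{x,h}\,\ell(Z)^2>0
$$

for every nonzero continuous affine function $\ell$. An example is any law with a positive, bounded, continuous density relative to a product of two fully supported laws with finite second moments.

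**Theorem 1.** *Let two models with regression functions $g,g'$ and nondegenerate designs give the same laws of $(Y,X)$ and $(Y,Z)$. Let $U_1,U_2$ be subsets of a two-dimensional space $E\subset L_2$ such that any $u\in U_1$ and $u'\in U_2$ are linearly independent. Assume that every contrast in $U_1\cup U_2$ has a saddle point under each model. Assume also that, under $g$, the first components of the saddle points for $U_1$ have a dense affine hull, as do the second components for $U_2$. Then $\langle u,g\rangle=\langle u,g'\rangle$ for all $u\in E$.*

Theorem 1 does not restrict the rank. For example, in orthonormal coordinates, suppose that

$$
\langle e_2+ve_1,g(x,z)\rangle=\sum_{j\ge1}2^{-j}\{(1+v/j)x_jz_j-2^{-j}(x_j+z_j)\}.
$$

For $v>0$, the saddle point is $x_j=z_j=2^{-j}j/(j+v)$. These coordinates have distinct poles in $v$, so the points have a dense affine hull as $v$ runs over any interval.

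At finite rank the assumptions hold generically. Fix orthonormal functions $e_1,\dots,e_d$, and call $y=(\langle e_l,Y\rangle)_{l\le d}$ the *scores* of $Y$. Let

$$
g(x,z)=\alpha_0+J\gamma(x,z),\qquad \gamma(x,z)=G\{\xi(x),\zeta(z)\}. \tag{2.4}
$$

Here $\xi(x)=(\langle\phi_i,x\rangle)_{i\le p}$ and $\zeta(z)=(\langle\psi_i,z\rangle)_{i\le p}$ are vectors of linearly independent *indices*, and the *core* $G:\mathbb R^p\times\mathbb R^p\to\mathbb R^d$ is biaffine. The function $\alpha_0$ has zero scores, and $J:\mathbb R^d\to L_2$ is a linear map such that $Jy$ has scores $y$. Thus $y=\gamma(X,Z)+\varepsilon$, where $\varepsilon$ is the score vector of $\epsilon$. All of $\alpha_0,J,G,\phi_i,\psi_i$ are unknown. Formula (2.4) is a Tucker decomposition in which the main effects and the interaction share their indices.

Put $q=d-1$ and $u_v=(v^T,1)^T$ for $v\in\mathbb R^q$. Let $B_v$ be the matrix of the bilinear part of $u_v^TG$. When $B_v$ is invertible,

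$$
u_v^TG(a,b)=c_v+(a-a_v)^TB_v(b-b_v), \tag{2.5}
$$

where $a_v,b_v,c_v$ are rational in $(v,G)$. For $d\ge2$, we call $G$ *regular* if it has the following three properties.

(R1) The functions $1,G_1,\dots,G_d$ are linearly independent, and $B_0$ is invertible.

(R2) The Jacobians of $v\mapsto a_v$ and $v\mapsto b_v$ at zero have rank $\min(p,q)$.

(R3) As $v$ runs along the first coordinate axis, neither $a_v$ nor $b_v$ stays in an affine hyperplane.

By (R1), $d$ is the response rank of $g$, and $d\le p(p+2)$.

**Corollary 1.** *(a) For $2\le d\le p(p+2)$, the regular cores form an open set whose complement is Lebesgue null. If two models of the form (2.4) have regular cores and nondegenerate designs, and give the same laws in (1.2), then $g=g'$.*

*(b) For $d=1$ and every core with $B_0$ invertible, there is a nondegenerate design under which $G$ and $2c_0-G$ give the same laws in (1.2).*

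To see the mechanism, take $p=1$ and $G=(a+b,\,ab)^T$. Then $u_v^TG=(a+v)(b+v)-v^2$. The first sample reveals that $u_v^TG=-v^2$ on the line $a=-v$. The second reveals that $u_{v'}^TG=-v'^2$ on the line $b=-v'$. For $v\ne v'$, these two equations determine $G$ where the lines cross.

## 3. Estimation

Let $\mu_0=N(0,C_x)\otimes N(0,C_z)$ be a Gaussian reference law, and write $\|\cdot\|_0$ for the $L_2(\mu_0)$ norm. Let $\mathcal H^x,\mathcal H^z$ be RKHSs with kernels $K^x,K^z$. Fix $M\ge1$ and a nonempty compact set $\mathcal K$ of regular cores. Regularity is preserved by orthogonal transformations of either argument, and we take $\mathcal K$ to be closed under them.

Let $\Theta$ consist of all $\theta=(G,\xi,\zeta)$ such that $G\in\mathcal K$, both $\xi(X)$ and $\zeta(Z)$ are $N(0,I_p)$ under $\mu_0$, and $\|\phi_i\|_{\mathcal H^x},\|\psi_i\|_{\mathcal H^z}\le M$. Write $\gamma_\theta=G(\xi,\zeta)$. For a resolution $\delta$, let $\Theta_n\subset\Theta$ be a smallest $\delta$-net for the distance $\|\gamma_\theta-\gamma_{\theta'}\|_0$.

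We score a candidate $\theta$ by the variability of the response near its saddle points. By compactness, there is a small closed ball $S\subset\mathbb R^q$ about zero on which the following hold uniformly over $\mathcal K$:

- The matrix $B_v$ is invertible, and $|a_v-a_0|,|b_v-b_0|\le1/(2M)$.
- The maps $v\mapsto a_v$ and $v\mapsto b_v$ have Jacobians of full rank, and are bi-Lipschitz if $q<p$.

No nonzero quadratic polynomial vanishes on $S$. We can therefore choose $d(d+1)/2$ interior points $v_j$ such that the matrices $U_j=u_{v_j}u_{v_j}^T$ form a basis of the symmetric $d\times d$ matrices. Number them so that $u_{v_1},\dots,u_{v_d}$ are linearly independent, and put $U=\sum_jU_j$.

Next choose balls $S_j\subset S$ about $v_j$ so small that two properties hold whenever each $U_j'$ is a weighted average of $u_vu_v^T$ over $S_j$. First, the linear system $\sum_j\lambda_jU'_j=U$ has a uniformly bounded inverse, and its solution satisfies $1/2\le\lambda_j\le2$. Second, the last columns of $U_1',\dots,U_d'$ form a matrix with a uniformly bounded inverse.

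Let $\chi_j$ be a smooth probability density supported in $S_j$. Let $\kappa_h$ be the uniform density on the ball of radius $h$ about zero in $\mathbb R^p$. For a candidate $\theta$, set $w_j(v,x)=\chi_j(v)\kappa_h\{\xi(x)-a_v\}$ and

$$
m_j=\int w_j\,dv,\qquad P_j=\int w_j\,u_vu_v^T\,dv,\qquad \ell_j=\int w_j\,(u_v^Ty-c_v)^2\,dv. \tag{3.6}
$$

A bar denotes an average over the first half of the first sample. The same quantities are defined for the second sample, with $(\zeta,b_v)$ in place of $(\xi,a_v)$.

Call $\theta$ *admissible* if $\bar m_j\ge\tau:=2^{-p-2}/M$ for all $j$ in both samples. For admissible $\theta$, define the weights $\lambda_j$ and the loss $L_x$ by

$$
\sum_j\lambda_j\bar P_j=U,\qquad L_x(\theta)=\sum_j\lambda_j\bar\ell_j, \tag{3.7}
$$

and define $L_z$ from the second sample in the same way. The weights make the unknown error covariance contribute equally to the loss of every candidate. Let $\hat\theta$ minimize $L_x+L_z$ over the admissible members of $\Theta_n$.

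It remains to estimate $J$. Let $\hat E$ denote an average over the second half of the first sample. With $\theta=\hat\theta$, estimate $\Sigma_1=E(\epsilon\,\varepsilon^T)$ by solving

$$
\hat\Sigma_1\,\hat E\!\int w_ju_v\,dv=\hat E\Big\{Y\!\int w_j(u_v^Ty-c_v)\,dv\Big\},\qquad j\le d. \tag{3.8}
$$

Let $\hat\Gamma=\widehat{\operatorname{Cov}}(Y,y)-\hat\Sigma_1$, and let $\hat\Gamma_0$ be the $d\times d$ matrix of scores of its columns. The estimator is

$$
\hat g=\hat EY+\hat\Gamma\hat\Gamma_0^{-1}(\gamma_{\hat\theta}-\hat Ey).
$$

We set $\hat g=0$ if any step is undefined.

## 4. Optimal Rate for Mean Prediction

### 4.1 Notation and Excess Risk

An estimator of the coefficients in (1.1) gives a biaffine map $\tilde g$. Its excess risk is

$$
\mathcal E(\tilde g)=\int\|\tilde g(x,z)-g(x,z)\|^2\,d\mu(x,z).
$$

This measures prediction for a new subject with both predictors recorded, although the data contain no such subject. Define

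$$
k=\max(p-d+1,\,0),\qquad
\nu=\begin{cases}2,&k=0,\\ k+4,&k\ge1.\end{cases}
$$

By (R2), $k$ is the codimension in $\mathbb R^p$ of the saddle locus $\{a_v:v\in S\}$.

### 4.2 Asymptotic Results

Let $\mathcal P$ be the class of models that satisfy the following conditions.

(C1) The kernels $K^x,K^z$ are continuous, with integral operators $L_{K^x},L_{K^z}$. The eigenvalues of $L_{K^x}^{1/2}C_xL_{K^x}^{1/2}$ and of $L_{K^z}^{1/2}C_zL_{K^z}^{1/2}$ satisfy $\rho_i\asymp i^{-2\omega}$, where $\omega>1/2$.

(C2) The function $g$ has the form (2.4), with $(G,\xi,\zeta)\in\Theta$ and $\|\alpha_0\|,\|J\|\le M$.

(C3) The design satisfies $d\mu/d\mu_0\le M$.

(C4) The Lebesgue density of $\xi(X)$ is at least $1/M$ within distance $1/M$ of $a_0$. The same holds for $\zeta(Z)$ and $b_0$.

(C5) The error satisfies $E\exp(\|\epsilon\|^2/M^2)\le2$.

Condition (C1) is the eigenvalue condition of Cai and Yuan (2012), imposed on each predictor. No smoothness in $t$ is required. Condition (C3) leaves the dependence nonparametric, and the density may be discontinuous or vanish on large sets. Condition (C4) involves only the two marginal laws.

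**Theorem 2.** *Let $d\ge2$, $\delta=n^{-\omega/(\nu\omega+1)}$, and $h=H\delta$, where $H$ is a sufficiently large constant depending on $\mathcal P$. Under (C1) to (C5),*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\mathbb P\big\{\mathcal E(\hat g)\ge An^{-2\omega/(\nu\omega+1)}\big\}=0.
$$

**Theorem 3.** *Let $d\ge2$, and let $M$ exceed a constant depending on $\mathcal K$ and the eigenvalues in (C1). Then*

$$
\lim_{a\to0}\liminf_{n\to\infty}\inf_{\tilde g}\sup_{\mathcal P}\mathbb P\big\{\mathcal E(\tilde g)\ge an^{-2\omega/(\nu\omega+1)}\big\}=1,
$$

*where the infimum is over all estimators of the coefficients in (1.1). The bound still holds when the core is any fixed member of $\mathcal K$ and the marginal laws of $X$, $Z$, and $\epsilon$ are known. If $d>p$, it also holds when $(Y_i,X_i,Z_i)$ is observed for all $2n$ subjects.*

| Response rank | Identification | Minimax rate over $\mathcal P$ |
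|---|---|---|
| $d=1$ | can fail | not applicable |
| $2\le d\le p$ | holds for regular cores | $n^{-2\omega/\{(p-d+5)\omega+1\}}$ |
| $d>p$ | holds for regular cores | $n^{-2\omega/(2\omega+1)}$ |

Table 1: The three regimes of model (2.4) under the sampling scheme (1.2).

The jump from $\nu=2$ to $\nu=5$ has a geometric explanation. If $d>p$, the saddle locus has an interior, so a fixed fraction of the subjects is informative whatever the dependence. If $d\le p$, a perturbation of size $\delta$ can be cancelled by a change in the dependence, except in a tube of probability about $\delta^k$ around the locus. Inside the tube it alters a variance by only $\delta^2$, so each subject carries information of order $\delta^{k+4}$.

## 5. Conclusion

In the generic finite-rank models studied here, a functional interaction can be learned without observing its two factors together and without a parametric model for their dependence. The price of the missing pairing is set by the codimension of the saddle locus, and there is no loss in rate when that codimension is zero.

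The results are theoretical and have three main limitations. First, the estimator searches a net and uses the constants that define $\mathcal P$, so we claim neither adaptivity nor computational efficiency. Second, the rates assume finite and equal numbers of indices. Since the exponent tends to zero as $p$ grows with $d$ fixed, no single polynomial rate covers all ranks. Third, the method relies on the error covariance being the same for all predictor values, and on both samples coming from one population.

## Supplementary Material

### S1. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix $u\in U_1$ and put $\sigma_u^2=E\langle u,\epsilon\rangle^2$. For all $x,c,h$,

$$
E_{x,h}(\langle u,Y\rangle-c)^2=\sigma_u^2+E_{x,h}\{\langle u,g(X,Z)\rangle-c\}^2. \tag{S.1}
$$

On $\{\|X-x\|<h\}$ we have $\|g(X,Z)-g(x,Z)\|\le Ch(1+\|Z\|)$. Hence the last term of (S.1) tends to zero with $h$ at $(x,c)=(x_u,c_u)$. It follows that $\sigma_u^2$ is the infimum of the left side over $(x,c,h)$. The same argument applies to the second model, so the two models share $\sigma_u^2$.

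Now apply (S.1) to the second model, at a point $(x_u,c_u)$ of the first. It gives $E'_{x_u,h}\{\langle u,g'(x_u,Z)\rangle-c_u\}^2\to0$. By nondegeneracy, the affine function in braces is identically zero. With $\Delta=g-g'$, we obtain $\langle u,\Delta(x_u,\cdot)\rangle=0$. Symmetrically, $\langle u',\Delta(\cdot,z_{u'})\rangle=0$ for $u'\in U_2$.

Since $u$ and $u'$ span $E$, the projection of $\Delta$ on $E$ vanishes at every pair $(x_u,z_{u'})$. This projection is continuous and biaffine, so it vanishes everywhere. ∎

*Proof of Corollary 1.* (a) Each of (R1) to (R3) states that certain determinants, rational in $G$, do not all vanish. For (R3), these are the determinants expressing affine independence of $p+1$ points on a curve. The conditions are therefore open, and each holds almost everywhere if it holds for one core.

Condition (R1) can be met because biaffine functions modulo constants form a space of dimension $p(p+2)$. For (R2), take $u_v^TG=a^Tb-v^TL^T(a+b)$ with $L$ of full rank, which gives $a_v=b_v=Lv$. For (R3), take $u_v^TG=\sum_{j\le p}\{(1+v_1/j)a_jb_j-a_j-b_j\}$. Its saddle coordinates $j/(j+v_1)$ and the constant function are linearly independent.

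We will use the following consequence of (R3) twice. The two saddle curves still affinely span $\mathbb R^p$ if the direction of the line of contrasts is perturbed slightly. Being rational, they then span over every parameter interval.

Given $f\in L_2$ and a small $\eta$, consider the contrasts $e_d+s(e_1+\eta f)$. For small $s$ they have saddle points under both models, because both matrices $B_0$ are invertible. Let $U_1,U_2$ correspond to two disjoint intervals of such $s$. The saddle points of $g$ are the full preimages of the saddle curves under $\xi$ and $\zeta$, so their affine hulls equal $L_2$. Theorem 1 gives $\langle e_1+\eta f,g-g'\rangle=0$ for all small $\eta$. Hence $g=g'$.

(b) Let $X$ and $Z$ be independent, fully supported Gaussian elements whose means form a saddle point. Reflecting either predictor about its mean preserves the design and changes $G$ into $2c_0-G$. In each sample, reflect the unobserved predictor. ∎

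### S2. Three Lemmas

Constants $c,C>0$ are uniform over $\mathcal P$. We use the following inequality of Carbery and Wright (2001). If $f$ is a polynomial of degree at most $l$ in a log-concave random vector, then

$$
\mathbb P\{|f|<s(Ef^2)^{1/2}\}\le C_l\,s^{1/l},\qquad s>0, \tag{S.2}
$$

where $C_l$ does not depend on the dimension.

**Lemma 1.** *Under (C3), every continuous biaffine $\Delta$ satisfies $c\|\Delta\|_0^2\le\int\|\Delta\|^2d\mu\le M\|\Delta\|_0^2$.*

*Proof.* The upper bound is immediate. For the lower bound it suffices to treat scalar $\Delta$. By approximation in $L_2(\mu_0)$, (S.2) applies under $\mu_0$ with $l=2$. Thus $\mu(|\Delta|<s\|\Delta\|_0)\le MC_2s^{1/2}\le1/2$ for a small fixed $s$. ∎

For a candidate $\theta$, define a law $Q_j$ of $(v,X,Z)$ as follows. Draw $v$ uniformly from $S_j$, and draw $\xi(X)$ uniformly from the ball of radius $h$ about $a_v$. Then draw $(X,Z)$ from its conditional law under $\mu_0$ given $\xi(X)$. By (C3), and because $\chi_j$ and the normal density are bounded,

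$$
E\int w_j(v,X)f(v,X,Z)\,dv\le C\,Q_jf\qquad\text{for all }f\ge0. \tag{S.3}
$$

Let $\gamma$ be the true score regression, and put $F=u_v^T\gamma(X,Z)-c_v$, where $c_v$ belongs to the candidate. By (2.5),

$$
F=u_v^T(\gamma-\gamma_\theta)+(\xi-a_v)^TB_v(\zeta-b_v). \tag{S.4}
$$

Set $\Omega_x^2=Q_1F^2$, and define $\Omega_z^2$ by exchanging the predictors.

**Lemma 2.** *For $\theta\in\Theta$ and $h\le1$,*

$$
\Omega_x^2+\Omega_z^2\ge c\|\gamma-\gamma_\theta\|_0^2,\qquad Q_jF^2\le C(\|\gamma-\gamma_\theta\|_0^2+h^2).
$$

*Proof.* For biaffine $\Delta:\mathbb R^p\times\mathbb R^p\to\mathbb R^d$ and independent standard normal vectors $\xi,\zeta$, consider the quadratic form

$$
\mathcal Q_G(\Delta)=\frac1{|S_1|}\int_{S_1}E\big[\{u_v^T\Delta(a_v,\zeta)\}^2+\{u_v^T\Delta(\xi,b_v)\}^2\big]\,dv.
$$

Suppose that it vanishes. By rationality, $u_v^T\Delta(a_v,\cdot)=0$ and $u_v^T\Delta(\cdot,b_v)=0$ whenever $B_v$ is invertible. Let $e$ be near the first coordinate vector of $\mathbb R^q$. For small $s\ne s'$, the vector $\Delta(a_{se},b_{s'e})$ is orthogonal to $u_{se}$ and $u_{s'e}$, and hence to $(e^T,0)^T$ and $u_0$. Both curves span over every interval, so the same orthogonality holds for all values of $\Delta$. Varying $e$ gives $\Delta=0$. By continuity and the compactness of $\mathcal K$, we conclude that $\mathcal Q_G(\Delta)\ge cE|\Delta(\xi,\zeta)|^2$.

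Under $\mu_0$, write $X=E_0(X\mid\xi)+X^\perp$ and $Z=E_0(Z\mid\zeta)+Z^\perp$, where $\xi,\zeta,X^\perp,Z^\perp$ are independent. For fixed $(X^\perp,Z^\perp)$, the difference $\gamma-\gamma_\theta$ is a biaffine function $\Delta$ of $(\xi,\zeta)$. Since $F$ is affine in $\xi$, Jensen's inequality shows that replacing $\xi$ by $a_v$ cannot increase $Q_1F^2$. By (S.4), $\Omega_x^2+\Omega_z^2\ge E_0\mathcal Q_G(\Delta)$, which proves the first bound.

The second bound follows from (S.4) and the inequality $E_0(|\gamma-\gamma_\theta|^2\mid\xi)\le(1+|\xi|^2)\|\gamma-\gamma_\theta\|_0^2$. ∎

**Lemma 3.** *Let $\theta,\theta'\in\Theta$ and $D=\|\gamma_\theta-\gamma_{\theta'}\|_0$.*

*(a) After an orthogonal change of the indices of $\theta'$, which alters neither $\gamma_{\theta'}$ nor its weights $w_j$, we have $|G-G'|+\|\xi-\xi'\|_0+\|\zeta-\zeta'\|_0\le CD$.*

*(b) We have $m_j\le Ch^{-k}$, $Em_j\le C$, and $\|P_j\|\le Cm_j$.*

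*(c) If $k=0$, then $E\|P_j^\theta-P_j^{\theta'}\|^2\le CD^2$.*

*Proof.* (a) Let $\xi^\perp$ be the residual of $\xi$ after projection on $\xi'$ in $L_2(\mu_0)$. Consider the closed span of products of a linear functional of $X$ orthogonal to $\xi'$ with a linear functional of $Z$. The projection of $u_0^T(\gamma_\theta-\gamma_{\theta'})$ on this span is $(\xi^\perp)^TB_0\zeta$. Hence $\|\xi^\perp\|_0\le CD$.

Let $s_i\le1$ be the singular values of $E_0\,\xi\xi'^T$, and let $O$ be its orthogonal polar factor. Then

$$
\|\xi-O\xi'\|_0^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\|\xi^\perp\|_0^2.
$$

The same argument applies to $\zeta$. The Euclidean distance between the coefficients of the cores is $\|G(\xi,\zeta)-G'(\xi,\zeta)\|_0$, which is now at most $CD$ by the triangle inequality.

(b) and (c). The bound on $Em_j$ is (S.3), and the bound on $P_j$ is immediate. If $k\ge1$, the set $\{v\in S:|a_v-\xi(x)|\le h\}$ has diameter at most $Ch$. Therefore $m_j\le Ch^{q-p}=Ch^{-k}$.

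If $k=0$, the map $(G,v)\mapsto(G,a_v)$ is a submersion near $\mathcal K\times S$. Integrating over its fibers shows that the image of $\chi_j(v)u_vu_v^T\,dv$ under $v\mapsto a_v$ has a density that is smooth in $(G,a)$ and has bounded support in $a$. This density is bounded and Lipschitz on $\mathcal K\times\mathbb R^p$. The matrix $P_j$ is its convolution with $\kappa_h$, evaluated at $\xi(x)$, and $m_j$ is the last diagonal entry of $P_j$. This gives $m_j\le C$. Together with (a) and (C3), it also gives (c). ∎

### S3. Proof of Theorem 2

Each probability statement below holds with any prescribed probability less than one, for large $n$ and uniformly over $\mathcal P$. Constants may depend on that probability. We write the argument for the first sample; the second is treated identically.

In the norm $\|\cdot\|_0$, an RKHS ball is an ellipsoid with semiaxes of order $i^{-\omega}$. Its metric entropy at radius $\delta$ is $O(\delta^{-1/\omega})$ (Wainwright, 2019, Chapter 5). Since $\gamma_\theta$ is Lipschitz in $(G,\xi,\zeta)$, we have $\log|\Theta_n|\le C\delta^{-1/\omega}=Cn\delta^\nu$.

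Suppose that variables $W_\theta$ satisfy $E|W_\theta|^l\le l!\,\sigma_\theta^2b^{l-2}$ for all $l\ge2$. Bernstein's inequality and a union bound give

$$
|\bar W_\theta-EW_\theta|\le C(\sigma_\theta\delta^{\nu/2}+b\,\delta^\nu)\qquad\text{for all }\theta\in\Theta_n. \tag{S.5}
$$

When $\sigma_\theta^2,b\le Ch^{-k}$, the right side is at most $C\delta$ if $k=0$ and at most $C\delta^2$ if $k\ge1$. In particular, $|\bar m_j-Em_j|\le C\delta$. Every admissible candidate therefore satisfies $\tau\le\bar m_j\le C$, $Em_j\ge\tau/2$, and $c\le\lambda_j\le C$.

Let $\Sigma=E\varepsilon\varepsilon^T$, and define

$$
A_j=\int w_jF^2\,dv,\qquad R_j=2\varepsilon^T\!\int w_jFu_v\,dv,\qquad T_j=\operatorname{tr}\{P_j(\varepsilon\varepsilon^T-\Sigma)\}.
$$

By (3.7),

$$
L_x(\theta)=\operatorname{tr}(U\Sigma)+\sum_j\lambda_j(\bar A_j+\bar R_j+\bar T_j). \tag{S.6}
$$

*Step 1: a good candidate.* Let $\theta^0$ be the true parameter. Choose $\theta^*\in\Theta_n$ with $\|\gamma_{\theta^*}-\gamma\|_0\le\delta$, aligned as in Lemma 3(a). For $v\in S$, consider the event $\{|\xi^0(X)-a_v^0|\le h/2\}$. By (C4), its probability is at least $V/M$, where $V$ is the volume of a ball of radius $h/2$.

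On this event, $E_0(|\xi^*-\xi^0|^2\mid\xi^0)\le C\delta^2$. By (C3) and Markov's inequality, the part of the event on which $|\xi^*-\xi^0|>h/4$ has probability at most $CVH^{-2}$. Also $|a_v^*-a_v^0|\le C\delta$. These constants do not depend on $H$. For large fixed $H$, it follows that $\mathbb P(|\xi^*-a_v^*|\le h)\ge V/(2M)$. Hence $Em_j^*\ge2\tau$, and $\theta^*$ is admissible.

By (S.3), Lemma 2, and Markov's inequality, $\bar A_j^*\le C\delta^2$.

*Step 2: distant candidates have a large signal term.* We use the small-ball method (Mendelson, 2015). Under $Q_1$, the function $F\det B_v$ is a polynomial of degree at most $p+3$ in $v$, $(\xi-a_v)/h$, and finitely many independent normal variables. Their joint law is log-concave, and $c\le|\det B_v|\le C$.

Put $W_\theta=\int w_1\mathbf 1\{|F|<s\Omega_x\}\,dv$. By (S.2) and (S.3), $EW_\theta\le\tau/4$ for a small fixed $s$. Since $W_\theta\le m_1$, (S.5) gives $\bar W_\theta\le\tau/2$. For admissible $\theta$, therefore,

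$$
\bar A_1\ge s^2\Omega_x^2(\bar m_1-\bar W_\theta)\ge c\,\Omega_x^2.
$$

By Lemma 2, the sum of the terms $\bar A_1$ from the two samples is at least $c\|\gamma_\theta-\gamma\|_0^2$.

*Step 3: the error terms.* Condition on all predictors, observed or not. The Cauchy–Schwarz inequality gives $|\int w_jFu_v\,dv|^2\le Cm_jA_j$. By (C5), $\bar R_j$ is then sub-Gaussian with variance factor $Ch^{-k}\bar A_j/n$. A union bound and the inequality $\nu\ge k+2$ give

$$
|\bar R_j|\le C\delta\bar A_j^{1/2}\le\bar A_j/2+C\delta^2\qquad\text{for all }\theta\in\Theta_n.
$$

Put $D_\theta=\|\gamma_\theta-\gamma\|_0+\delta$. We claim that every admissible $\theta$ satisfies

$$
\Big|\sum_j\lambda_j^\theta\bar T_j^\theta-\sum_j\lambda_j^*\bar T_j^*\Big|\le C\delta D_\theta. \tag{S.7}
$$

If $k\ge1$, (S.5) gives $|\bar T_j|\le C\delta^2$, which suffices. If $k=0$, Lemma 3(c) and (S.5) give

$$
|\bar T_j^\theta-\bar T_j^*|\le C\delta D_\theta,\qquad\|\bar P_j^\theta-\bar P_j^*\|\le CD_\theta,\qquad|\bar T_j^*|\le C\delta.
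$$

The system in (3.7) has a bounded inverse, so $|\lambda_j^\theta-\lambda_j^*|\le CD_\theta$. This proves (S.7).

The loss of $\hat\theta$ is at most that of $\theta^*$. Combining (S.6) with Steps 1 to 3 yields $c\|\gamma_{\hat\theta}-\gamma\|_0^2\le C\delta D_{\hat\theta}$. Hence $\|\gamma_{\hat\theta}-\gamma\|_0\le C\delta$.

*Step 4: the whole response curve.* Condition on the data used so far, and take $\theta=\hat\theta$. The right side of (3.8) has expectation

$$
\Sigma_1\,E\int w_ju_v\,dv+E\int w_j\,gF\,dv.
$$

By (S.3), the Cauchy–Schwarz inequality, and Lemma 2, the last term has norm at most $C\delta$. By (S.3) and Lemma 3(b), the variables averaged in (3.8) have second moments at most $Ch^{-k}$. Their averages are therefore within $C(h^{-k}/n)^{1/2}\le C\delta$ of their means. The matrix with columns $E\int w_ju_v\,dv$, $j\le d$, has a bounded inverse, because $Em_j\ge\tau/2$ and by the choice of $S_j$. Thus $\|\hat\Sigma_1-\Sigma_1\|\le C\delta$.

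The sample means and covariances have errors of order $n^{-1/2}\le\delta$. So $\hat\Gamma$ and $\hat\Gamma_0$ are within $C\delta$ of $J\operatorname{Cov}(\gamma)$ and $\operatorname{Cov}(\gamma)$, respectively. By (R1), compactness, and Lemma 1, $\operatorname{Cov}(\gamma)\succeq cI$. It follows that $\|\hat\Gamma\hat\Gamma_0^{-1}-J\|\le C\delta$. Since $\alpha_0=EY-JEy$, we obtain $\mathcal E(\hat g)\le M\|\hat g-g\|_0^2\le C\delta^2$. ∎

### S4. Proof of Theorem 3

Fix $G\in\mathcal K$. Take $\alpha_0=0$, $Jy=\sum_ly_le_l$, and $\epsilon=J\varepsilon$ with $\varepsilon\sim N(0,I_d)$. In this section, $N=\lceil An^{1/(\nu\omega+1)}\rceil$ for a large constant $A$, and $\delta=N^{-\omega}$. We take $n$ large enough that $N\ge p$.

*Step 1: the regression functions.* Let $(\rho_i,f_i)$ be the eigenpairs of $L_{K^x}^{1/2}C_xL_{K^x}^{1/2}$, and put $\eta_i=\rho_i^{-1/2}\langle L_{K^x}^{1/2}f_i,X\rangle$. Under $\mu_0$, these are independent standard normal variables. The coefficient function of $\sum_ic_i\eta_i$ has squared RKHS norm at most $\sum_ic_i^2/\rho_i$. Set $\xi^0=(\eta_1,\dots,\eta_p)^T$, and define $\zeta$ from $Z$ in the same way.

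For a unit vector $w\in\mathbb R^p$ and $\sigma\in\{-1,1\}^N$, let

$$
\eta_\sigma=N^{-1/2}\sum_{i\le N}\sigma_i\eta_{N+i},\qquad t_\sigma=\delta\eta_\sigma-\big(1-\sqrt{1-\delta^2}\big)w^T\xi^0,\qquad\xi^\sigma=\xi^0+t_\sigma w.
$$

Then $\xi^\sigma$ is $N(0,I_p)$ under $\mu_0$. Its coefficient functions have bounded RKHS norms, since $\delta^2N^{2\omega}=1$. Thus $\gamma_\sigma=G(\xi^\sigma,\zeta)$ satisfies (C2) for large $M$.

By the Varshamov–Gilbert bound (Tsybakov, 2009), there are at least $2^{N/8}$ sign vectors with pairwise Hamming distances at least $N/8$. We restrict $\sigma$ to this set. Because

$$
u_0^T(\gamma_\sigma-\gamma_{\sigma'})=\delta(\eta_\sigma-\eta_{\sigma'})\,w^TB_0(\zeta-b_0),
$$

distinct members satisfy $\|\gamma_\sigma-\gamma_{\sigma'}\|_0\ge c\delta$.

We will construct designs $\mu_\sigma$ that satisfy (C3) and (C4), such that each law of the data has Kullback–Leibler divergence at most $Cn\delta^\nu$ from one common law. This suffices. Indeed, $n\delta^\nu\le A^{-(\nu\omega+1)}N$, so Fano's inequality shows that every rule for choosing $\sigma$ has maximal error probability at least $1-CA^{-(\nu\omega+1)}-o(1)$. Given $\tilde g$, choose the nearest $J\gamma_\sigma$ in $\|\cdot\|_0$. By Lemma 1, an error implies $\mathcal E(\tilde g)\ge c\delta^2$. Letting $A$ grow proves the theorem.

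If $k=0$, take $\mu_\sigma=\mu_0$. Even with complete data, the divergence from the model with index $\xi^0$ is $n\|\gamma_\sigma-G(\xi^0,\zeta)\|_0^2\le Cn\delta^2$. From now on, assume $k\ge1$.

*Step 2: coordinates near the saddle locus.* Let $G^1$ consist of the first $q$ components of $G$, and let $D_1(a)$ be its $q\times p$ Jacobian in $b$. By (2.5),

$$
v^TD_1(a_v)+(a_v-a_0)^TB_0=0.
$$

Differentiating at zero and using (R2) shows that $D_1(a_0)$ has rank $q$. Append a fixed $k\times p$ matrix $D_2$ so that the stacked matrix $D(a)$ is invertible near $a_0$.

For such $a$, the map $b\mapsto(W_1,W_2)=(G^1(a,b),D_2b)$ is an affine bijection. In these coordinates,

$$
G(a,b)=\big(W_1,\ \Lambda(a,W_1)+f(a)^TW_2\big).
$$

Here $\Lambda$ is smooth in $a$ and affine in $W_1$, and $f(a)^T$ consists of the last $k$ entries of $(a-a_0)^TB_0D(a)^{-1}$. In particular, $f(a_0)=0$, and the Jacobian of $f$ at $a_0$ has rank $k$. Choose a $k$-dimensional subspace $\mathcal V$ on which this Jacobian is invertible, and take $w\in\mathcal V$.

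The map $a\mapsto(\operatorname{proj}_{\mathcal V^\perp}a,\,f(a))$ is a local diffeomorphism at $a_0$. Let $\pi(a)$ be the preimage of $(\operatorname{proj}_{\mathcal V^\perp}a,\,0)$. On a small closed ball $\mathcal B=\{|a-a_0|\le2r_0\}$, the point $\pi(a)$ depends only on $a$ modulo $\mathcal V$, the function $f$ has a Lipschitz constant $L_f$, and

$$
|a-\pi(a)|\le C|f(a)|,\qquad\operatorname{Leb}\{a\in\mathcal B:|f(a)|\le s\}\le Cs^k\quad(s>0). \tag{S.8}
$$

Let $V_1,V_2$ be independent and uniform on centered balls of radii $r_1,r_2$ in $\mathbb R^q$ and $\mathbb R^k$. For $a\in\mathcal B$ and $s\in[1/2,2]$, let $b(a,s)$ be the random point with coordinates

$$
W_1=V_1,\qquad W_2=sV_2+\frac{f(a)}{|f(a)|^2}\{\Lambda(\pi(a),V_1)-\Lambda(a,V_1)\}.
$$

The last term is taken to be zero when $f(a)=0$. By (S.8), it is bounded by $C(1+r_1)$.

Choose $r_1$ large, and then $r_2$ large. Uniformly in $(a,s)$, the law of $b(a,s)$ then has bounded support and a bounded density, and this density is bounded below on $\{|b-b_0|\le1\}$. Writing $V_{21}$ for the first coordinate of $V_2$, spherical symmetry gives

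$$
G\{a,b(a,s)\}\ \overset{d}{=}\ \big(V_1,\ \Lambda(\pi(a),V_1)+s|f(a)|V_{21}\big). \tag{S.9}
$$

*Step 3: the designs.* Under every hypothesis, let $X$ have its reference law conditioned on $|\xi^0-a_0|\le r_0$. If $|t_\sigma|\le r_0$, draw $\zeta=b(\xi^\sigma,s)$, where $s$ is $|f(\xi^0)|/|f(\xi^\sigma)|$ truncated to $[1/2,2]$. The denominator is almost surely nonzero. If $|t_\sigma|>r_0$, draw $\zeta=b(a_0,1)$. Finally, draw $Z$ from its reference law given $\zeta$. This defines $\mu_\sigma$.

The density bounds in Step 2 give (C3), and also (C4) for $\zeta$, when $M$ is large. For $\xi^\sigma$, let $|a-a_0|\le r_0/2$. Under $\mu_0$, the conditional probability of $|\xi^0-a_0|\le r_0$ given $\xi^\sigma=a$ is at least $1/2$ for small $\delta$. The density of $\xi^\sigma$ is therefore bounded below at such $a$, which completes (C4).

The law of $(\xi^0,\eta_\sigma)$ does not depend on $\sigma$. Hence neither does the law of $(Y,Z)$, and the second sample contributes nothing to the divergence. In particular, both predictor marginals are the same under all hypotheses.

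*Step 4: the first sample.* Define the common law by keeping the same law of $X$ and setting

$$
y=\big(V_1,\ \Lambda(\pi(\xi^0),V_1)+s_0V_{21}\big)+\varepsilon,\qquad s_0=|f(\xi^0)|.
$$

We bound the divergence conditionally on $X$. Suppose first that $|t_\sigma|\le r_0$. Then $\pi(\xi^\sigma)=\pi(\xi^0)$. By (S.9), hypothesis $\sigma$ gives the same law for $y$, except that $s_0$ is replaced by $s_1=s|f(\xi^\sigma)|$.

If $s_0\ge2L_f|t_\sigma|$, no truncation occurs. Then $s_1=s_0$, and the divergence is zero.

Otherwise, $s_0,s_1\le6L_f|t_\sigma|$. By the data-processing inequality, it suffices to compare $s_1V_{21}+\varepsilon_d$ with $s_0V_{21}+\varepsilon_d$. Since $V_{21}$ is symmetric, their densities relative to $N(0,1)$ are

$$
\varphi_i(e)=E\{\cosh(s_iV_{21}e)\exp(-s_i^2V_{21}^2/2)\},\qquad i=0,1.
$$

As $s_iV_{21}$ is bounded, $\varphi_i\ge c$ and $|\varphi_i(e)-1|\le Cs_i^2\exp(C|e|)$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is at most $Ct_\sigma^4$.

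Suppose next that $|t_\sigma|>r_0$. Both laws are Gaussian location mixtures with means bounded by $C|t_\sigma|$. By convexity, the divergence is at most $Ct_\sigma^2\le C|t_\sigma|^{k+4}$.

Finally, $|t_\sigma|\le\bar t:=\delta(|\eta_\sigma|+C)$. The variable $\bar t$ is independent of $\xi^0$, whose density is bounded. By (S.8), the divergence per observation is at most

$$
C\,E\big[\bar t^{\,4}\,\mathbf 1\{|f(\xi^0)|\le2L_f\bar t\}\big]+C\,E\,\bar t^{\,k+4}\le C\delta^{k+4}=C\delta^\nu.
$$

This is the bound required in Step 1. ∎
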